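\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\GS}{\textsf{GS3}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\dnew}{\delta^{r}_{\mathrm{new}}}
\newcommand{\dform}{\delta^{r}_{\mathrm{form}}}
\newcommand{\dcomp}{\delta^{r}_{\mathrm{comp}}}

\title{A non-elementary lower bound for free-variable tableaux
with fresh Skolem symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
On-the-fly Skolemization gives each $\delta$-inference of a tableau a
new function symbol. We show that this policy has a non-elementary
cost, which no choice of Skolem arguments can remove. We construct
inputs that are refuted in $O(n^3)$ inferences by a sound rule that
reuses symbols and omits irrelevant arguments, while every rule with
new symbols, sound or not, needs a tower of exponentials of height
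$\Omega(n)$. The proof rests on a syntactic soundness theorem. After a
linear padding of a prenex, function-free input, new \emph{constants}
are sound Skolem terms, and closed tableaux translate without growth
into cut-free sequent proofs for the original input. We also show that
omitting one irrelevant argument in one inference can give a
non-elementary speedup over both inner Skolemization and cut-free
sequent calculus. All results concern classical logic without
equality, and cut-free tableaux with no preprocessing of the input.
\end{abstract}

\section{Introduction}

When a free-variable tableau meets an existential quantifier, it must
choose a function symbol and a list of arguments. Successive
$\delta$-rules have economized on both. The rule $\delta^+$ of H\"ahnle
and Schmitt \cite{HS}, or inner Skolemization, applies a new symbol to
the free variables of the formula. The rule $\delta^{++}$ \cite{BHS}
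reuses symbols. The rule $\delta^*$ of Baaz and Ferm\"uller \cite{BF}
also discards irrelevant variables, and shortens some proofs
non-elementarily.

Bonichon and Hermant \cite{BH} translate $\delta^+$-tableaux into
cut-free sequent proofs. With deduction modulo in mind, they generate
symbols on the fly instead of fixing them in advance. They present
inner Skolemization as a compromise between efficiency and simplicity,
and hope to extend their translation to stronger rules. How far can
one go while keeping symbols fresh?

As long as all free variables are kept as arguments, freshness has
only an elementary cost \cite{BL23}. One might therefore expect a good
choice of arguments to recover most of the power of the stronger
rules. We prove that it cannot. On a single family of inputs,
\emph{every} fresh-symbol rule is non-elementarily slower than a
simple sound rule that reuses symbols (Theorem~\ref{thm:fresh}).

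Such a bound must cover even the unsound rule that uses no argument at
all. We handle it by a syntactic soundness proof. For prenex,
function-free inputs, a small padding makes all fresh-symbol rules
sound at once, and their tableaux translate into cut-free sequent
proofs with no duplication (Theorem~\ref{thm:sound}).

The class of rules that we bound contains sound rules far stronger
than $\delta^+$. Omitting a single irrelevant argument, in a single
inference, can already save a tower of exponentials
(Theorem~\ref{thm:one}). Any extension of the translation of \cite{BH}
that accepts this one inference must have non-elementary growth.

\section{Free-Variable Tableaux}\label{sec:tab}

We work in classical first-order logic without equality, and identify
formulas that differ in the names of bound variables. A sentence is
\emph{plain} if it is prenex, has no vacuous quantifier, and has no
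function symbol other than constants. A \emph{root} is a finite set of
plain sentences.

Tableaux are the non-destructive tableaux of \cite{BH}. The $\alpha$-
and $\beta$-rules decompose $\land,\lor,\Rightarrow$, their negations
and double negations. The $\gamma$-rule adds $A(X)$, with $X$ a new
free variable, to a branch containing $\forall x\,A(x)$. A
$\delta$-rule adds $A(t)$, with $t$ a Skolem term, to a branch
containing $\exists x\,A(x)$. A tableau is \emph{closed} if one ground
substitution $\sigma$, applied at the end, puts a pair $A,\neg A$ on
every branch. Its \emph{size} is its number of rule applications,
closures included.

Since roots are prenex, every formula of a tableau is quantifier-free
or is a \emph{partial instance} of a root sentence, obtained by
instantiating an initial part of the prefix. An instance is
\emph{full} if the whole prefix is instantiated. Negated quantifiers
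never appear, so closures involve only quantifier-free formulas.

\subsection{Separating Tableaux}

Applying $\sigma$ gives a \emph{ground} tableau. Each of its quantifier
steps leads from a \emph{principal formula} $Qx\,A(x)$ to a
\emph{result} $A(t)$. In a $\delta$-step, we call $t$ the
\emph{witness}. The \emph{terms of} a formula are the ground terms that
occur as arguments of its atoms.

\begin{definition}
A ground tableau is \emph{separating} if:
\begin{itemize}
\item[(S1)] no witness is a constant of the root;
\item[(S2)] two $\delta$-steps with the same witness have the same
principal formula.
\end{itemize}
It is \emph{acyclic} if, in addition, terms can be given ranks in a
linear order so that each witness has a higher rank than all the terms
of its principal formula.
\end{definition}

Call a $\delta$-rule \emph{fresh} if each application uses a function
symbol that is new to the whole tableau. The arguments are arbitrary,
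and the rule need not be sound. Every fresh rule produces separating
tableaux, since different steps have different witnesses.

The rule $\delta^+$ is the fresh rule whose arguments are the free
variables of the principal formula, in order of first occurrence. The
rule $\delta^{++}$ takes the same arguments, but assigns one symbol to
each formula up to renaming of variables. The rule
$\delta^\varepsilon$ \cite{GA} uses the term $\varepsilon x.A(x)$.

\begin{lemma}\label{lem:acyclic}
On a root, $\delta^+$, $\delta^{++}$ and $\delta^\varepsilon$ produce
acyclic tableaux.
\end{lemma}
\begin{proof}
In each case (S1) holds and the witness determines the principal
formula. Rank terms by their number of symbols. Break ties by putting
non-witnesses first, then witnesses by decreasing number of
quantifiers in the prefix of their principal formula.

An $\varepsilon$-term properly contains all terms of its principal
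formula. For the other two rules, no quantifier being vacuous, the
arguments of a witness are the terms substituted for all the preceding
universal variables. A term of the principal formula is then a root
constant, one of these arguments, or an earlier witness of the same
prefix, built on some of these arguments. In all three cases its rank
is lower.\qed
\end{proof}

\subsection{Rules with Relevant Arguments}

Suppose that the principal formula is
$\exists y\,\vec Q\,(D_1\lor\dots\lor D_r)$, with any bracketing. Here
$\vec Q$ is a prefix, the $D_j$ are quantifier-free, and no bound
variable, including $y$, occurs in two of them. Let $\vec Q_j$ be the
part of $\vec Q$ that binds variables of $D_j$. If $y$ occurs in $D_h$,
we call $\exists y\,\vec Q_hD_h$ the \emph{component} of this
decomposition.

We use the Skolem term $f(\vec X)$, where $\vec X$ lists only the free
variables of the component, in order of first occurrence. There are
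three policies for the symbol:
\begin{center}
\begin{tabular}{l@{\quad}l}
\hline
$\dnew$ & $f$ is new at each application;\\
$\dform$ & $f$ is assigned to the principal formula with its
decomposition;\\
$\dcomp$ & $f$ is assigned to the component.\\
\hline
\end{tabular}
\end{center}
The last two assignments are up to renaming of variables. The trivial
decomposition $r=1$ is always allowed, and turns a $\dnew$-step into a
$\delta^+$-step.

The three rules are sound. Indeed, $\vec Q(D_1\lor\dots\lor D_r)$ is
equivalent to $\vec Q_1D_1\lor\dots\lor\vec Q_rD_r$. Interpret the
symbols, in order of introduction, as Skolem functions for their
components. Then every $\delta$-step preserves truth under every
assignment.

Discarding irrelevant variables is the idea of $\delta^*$ \cite{BF},
and attaching the symbol to a relevant subformula comes from
$\delta^{**}$ \cite{CN00,CN07}. We spell out the simple case that we
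need, so that nothing depends on the details of those rules.

\section{Sequent Calculus}\label{sec:gs}

As in \cite{BH}, the target calculus is the one-sided, cut-free system
\GS. It has axioms $\Sigma,A,\neg A\vdash$, weakening, the
propositional rules that mirror $\alpha$ and $\beta$, and the rules
\[
\frac{\Sigma,\forall x\,A(x),A(t)\vdash}{\Sigma,\forall x\,A(x)\vdash}
\qquad\qquad
\frac{\Sigma,\exists x\,A(x),A(c)\vdash}{\Sigma,\exists x\,A(x)\vdash}
\]
where $t$ is ground and the constant $c$ does not occur in the lower
sequent. The rules for negated quantifiers never apply to our inputs.
We read proofs from the root upwards, and count inferences and axioms.

A root has no function symbols, so we may \emph{flatten} a ground
tableau. We replace the terms of its formulas injectively by
constants, keeping those of the root. This preserves the rules, the
closures, separation and acyclicity.

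\begin{lemma}[Sorting]\label{lem:sort}
Let $\Gamma$ be a root and $\mathcal S$ a finite set of quantifier steps
whose terms are constants. Assume that:
\begin{itemize}
\item[(a)] each principal formula is in $\Gamma$ or is the result of a
step of $\mathcal S$;
\item[(b)] no witness occurs in $\Gamma$, and each witness determines
its principal formula;
\item[(c)] constants are ranked so that each witness is higher than all
the constants of its principal formula.
\end{itemize}
Then the steps of $\mathcal S$ can be performed in some order as \GS{}
inferences, starting from $\Gamma\vdash$.
\end{lemma}
\begin{proof}
Give a step the highest rank of a constant in its result. In a
$\delta$-step, only the witness reaches this rank. Sort the steps by
increasing rank. Within a rank, put the $\delta$-steps first, then the
$\gamma$-steps by decreasing number of quantifiers.

Suppose that a step uses the result of another. The latter has more
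quantifiers, and its rank is lower or equal. Its rank is strictly
lower if the former is a $\delta$-step. So it comes earlier.

Consider now a $\delta$-step with witness $c$. An earlier step has a
lower rank, or is a $\delta$-step of the same rank with, by (b), another
witness. In neither case does its result contain $c$. As $c$ is not in
$\Gamma$, it is fresh.\qed
\end{proof}

\begin{corollary}\label{cor:acyclic}
A closed acyclic tableau for a root $\Gamma$ yields a \GS{} proof of
$\Gamma\vdash$ that is no larger and has no weakening.
\end{corollary}
\begin{proof}
Flatten the tableau and perform all its quantifier steps by
Lemma~\ref{lem:sort}. Then copy its propositional steps and
closures.\qed
\end{proof}

We also need the usual lifting in the other direction.

\begin{lemma}[Lifting]\label{lem:lift}
Suppose that the $\sigma$-instance of a branch contains the root
$\Sigma$. A \GS{} proof of $\Sigma\vdash$, without weakening and with
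only constants as terms, can be replayed on this branch with
$\delta^+$, with the same size. An extension of $\sigma$ closes the
result.
\end{lemma}
\begin{proof}
Along each path, maintain a map $\tau$ from constants to ground terms,
initially the identity, such that the $\tau$-image of the sequent lies
in the $\sigma$-instance of the branch. For a universal inference with
constant $t$, take a new variable $Y$ and set $\sigma(Y)=\tau(t)$. For
an existential inference with constant $c$, redefine $\tau(c)$ as the
$\sigma$-instance of the new Skolem term. This keeps the invariant
because $c$ is fresh. Axioms become closures.\qed
\end{proof}

\section{Soundness Proof}\label{sec:sound}

Let $\Gamma$ be a root. Let $k$ be the largest number of quantifiers
that precede an existential quantifier in one of its sentences, or $0$
if there is none. Take a new binary predicate $G$ and new constants
$e_0,\dots,e_k$.

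\begin{definition}[Padding]
Let $F\in\Gamma$ have matrix $M$ and existential variables
$y_1,\dots,y_r$, from left to right. The sentence $F^\circ$ is obtained
by replacing each $\exists y_j$ with
$\exists s_j\forall z_j\exists y_j$, and $M$ with
\[
\neg G(s_1,z_1)\lor\bigl(\dots\lor(\neg G(s_r,z_r)\lor M)\bigr).
\]
The new literals are the \emph{guards}. The root $\Gamma^\circ$ consists
of all the $F^\circ$ and of
\[
H=\forall s\,\bigl(G(s,e_0)\lor\dots\lor G(s,e_k)\bigr).
\]
\end{definition}

The length of $\Gamma^\circ$ is linear in that of $\Gamma$. Since $H$
refutes $\exists s\forall z\,\neg G(s,z)$, it makes $F^\circ$ equivalent
to $F$. Hence the two roots are equisatisfiable. The aim of this
section is the following result.

\begin{theorem}[Soundness without arguments]\label{thm:sound}
Let $\Gamma$ be a finite set of plain sentences. If $\Gamma^\circ$ has a
closed separating tableau of size $\ell$, then $\Gamma\vdash$ has a
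\GS{} proof of size at most $\ell$.
\end{theorem}

\subsection{The Obstacle and the Idea}

A separating tableau can be cyclic, and then it may refute a
satisfiable root. From $\forall x\exists y\,R(x,y)$, the fresh rule
without arguments derives $R(X,c)$. With $X:=c$, this contradicts
$\forall x\,\neg R(x,x)$.

Now pad this root, with $k=1$. To get past the guard, the tableau
splits an instance of $H$, and gives $z$ the value $e_0$ on one branch
and $e_1$ on the other. It must then apply the $\delta$-rule twice, and
obtains $R(X,c_0)$ and $R(X,c_1)$. The variable $X$ can be equal to
only one of the two witnesses. If we keep the other branch, the cycle
disappears.

In general, cycles may run through many branches, and the choices must
be made together. The proof is a count: each selection offers $k+1$
alternatives but creates at most $k$ dependencies.

\subsection{Selecting the Witnesses}

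Fix a flattened, closed, separating tableau $\T$ for $\Gamma^\circ$. If
$A$ is a partial instance of $F^\circ$, let $A^-$ be obtained by erasing
the guards and the remaining quantifiers on the $s_j$ and $z_j$. It is
a partial instance of $F$.

A \emph{selector} is the witness of a $\delta$-step on one of the
variables $s_j$. By (S2), a selector $s$ determines the principal
formula $E_s$ of that step. Let $\dep(s)$ be the set of constants of
$E_s^-$ that do not occur in $\Gamma$. By the choice of $k$,
\[
|\dep(s)|\le k .
\]
For $0\le h\le k$, let $E_{s,h}$ be obtained by instantiating the first
two quantifiers of $E_s$ with $s$ and $e_h$. Note that
$E_{s,h}^-=E_s^-$. Let $V(s,h)$ be the set, possibly empty, of
witnesses of the $\delta$-steps of $\T$ with principal formula
$E_{s,h}$.

\begin{lemma}[Selection]\label{lem:select}
There are an enumeration $s^1,\dots,s^p$ of the selectors and indices
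$h_1,\dots,h_p$ such that
\[
V(s^i,h_i)\cap\dep(s^{j})=\emptyset\qquad\text{whenever } j\le i .
\]
\end{lemma}
\begin{proof}
The last ground guard of $E_{s,h}$ is $\neg G(s,e_h)$, so different
pairs $(s,h)$ give different formulas. By (S2), the sets $V(s,h)$ are
pairwise disjoint.

Let $S$ be a non-empty set of selectors. The union $U$ of the
$\dep(s)$, for $s\in S$, has at most $k|S|$ elements. There are
$(k+1)|S|$ pairs $(s,h)$ with $s\in S$, so for one of them $V(s,h)$ does
not meet $U$. Put this $s$ last among the elements of $S$, with index
$h$, and continue with $S\setminus\{s\}$.\qed
\end{proof}

Declare true the atoms $G(s^i,e_{h_i})$, and the atoms $G(t,e_0)$ where
$t$ is not a selector. Declare all other ground $G$-atoms false. Every
full instance of $H$ is then true. A partial instance of some
$F^\circ$ is \emph{live} if $G(s,t)$ is true for each of its ground
guards $\neg G(s,t)$.

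\subsection{Building the Sequent Proof}

We can now prove Theorem~\ref{thm:sound}.

\paragraph{Quantifier steps.}
Consider the steps of $\T$, from $A$ to $A'$, that instantiate an
original variable of a sentence of $\Gamma$ and have a live result. Let
$\mathcal S$ be the set of the corresponding steps from $A^-$ to
$A'^-$. We check the hypotheses of Lemma~\ref{lem:sort}.

If the result of a step is live, so is its principal formula. Steps on
$s_j$ or $z_j$ do not change the erased formula. Following the steps
back to the root, we see that for each live $A$ in $\T$, the formula
$A^-$ is in $\Gamma$ or is the result of a step of $\mathcal S$. This
gives (a).

Take a $\delta$-step on $y_j$ with a live result. Its principal formula
comes from a $\delta$-step on $s_j$, with some witness $s^i$, followed
by a $\gamma$-step on $z_j$. Liveness forces the term of that
$\gamma$-step to be $e_{h_i}$. So our step has its witness in
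$V(s^i,h_i)$, and its erased principal formula is $E_{s^i}^-$. Together
with (S1) and (S2), this gives (b).

Give rank $i$ to the elements of $V(s^i,h_i)$, and rank $0$ to all other
constants. The constants of $\Gamma$ have rank $0$ by (S1). Those of
$\dep(s^i)$ have rank less than $i$ by Lemma~\ref{lem:select}. This
gives (c).

Lemma~\ref{lem:sort} thus leads from $\Gamma\vdash$ to a sequent that
contains $A^-$ for every live formula $A$ of $\T$.

\paragraph{Propositional steps.}
A quantifier-free formula of $\T$ that contains $G$ is a literal or a
disjunction. Call a quantifier-free formula \emph{supported} by a
sequent if:
\begin{itemize}
\item it does not contain $G$ and belongs to the sequent; or
\item it is a true $G$-literal; or
\item it is a disjunction containing $G$, with a supported disjunct.
\end{itemize}
The sequent just obtained supports every full instance of a root
sentence in $\T$. A live instance is supported by its original matrix,
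a non-live one by a guard, and an instance of $H$ by a true atom.

We now traverse $\T$ from its root while extending the sequent proof.
The invariant is that the current sequent supports every
quantifier-free formula of the current branch.
\begin{itemize}
\item A quantifier step is skipped.
\item An $\alpha$- or $\beta$-step on a formula without $G$ is copied.
\item At a $\beta$-step on a formula with $G$, we move to one child whose
new formula is supported, and add no inference.
\item A closure cannot involve $G$, since two opposite literals are not
both true. Its two formulas are thus in the sequent, which is an axiom.
\end{itemize}
The result is a \GS{} proof, and each rule application of $\T$ has
contributed at most one inference.\qed

\begin{corollary}
A finite set $\Gamma$ of plain sentences is unsatisfiable if and only if
$\Gamma^\circ$ has a closed tableau in which every Skolem term is a new
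constant.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:sound}. For the other, take a closed
$\delta^+$-tableau for $\Gamma^\circ$, and erase all arguments of Skolem
symbols in it and in $\sigma$.\qed
\end{proof}

The number $k+1$ cannot be lowered in this padding. For $k\ge1$, the
sentences $\forall x_1\dots x_k\exists y\,R(\vec x,y)$ and
$\forall\vec x\,\neg R(\vec x,x_i)$, $1\le i\le k$, are jointly
satisfiable. If $H$ had only $k$ disjuncts, we could derive
$R(\vec X,c_i)$ on the $i$-th branch, and close all branches with
$X_i:=c_i$.

Function symbols cannot be allowed either. Take
$\forall x\exists y\,\neg(y\in x)$ with the two Horn axioms for
membership in a list. This set is satisfiable, but its padding is
refuted by substituting the list $[c_0,\dots,c_k]$ for $X$.

\section{Lower Bounds}\label{sec:lower}

Let $\tw(0)=0$ and $\tw(j+1)=2^{\tw(j)}$. This section establishes two
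separations.

\begin{theorem}[The cost of fresh symbols]\label{thm:fresh}
For each $n\ge2$ there is a root $\Theta_n$, with $O(n^2)$ symbols, such
that:
\begin{itemize}
\item[(i)] $\Theta_n$ has a closed $\dcomp$-tableau of size $O(n^3)$, and
a closed $\dform$-tableau of size $n^{O(n)}$;
\item[(ii)] every closed separating tableau for $\Theta_n$ has size at
least $\tw(n)-n$. This covers every fresh rule, as well as
$\delta^{++}$ and $\delta^\varepsilon$.
\end{itemize}
\end{theorem}

\begin{theorem}[The cost of one argument]\label{thm:one}
For each $n\ge2$ there is a root $\Lambda_n$, with $O(n^2)$ symbols, such
that:
\begin{itemize}
\item[(i)] $\Lambda_n$ has a closed $\dnew$-tableau of size $O(n^3)$ in
which all $\delta$-steps but one are $\delta^+$-steps. The exception
uses a constant where $\delta^+$ would use a term $f(X)$;
\item[(ii)] every \GS{} proof of $\Lambda_n\vdash$, and every closed
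$\delta^+$-, $\delta^{++}$- or $\delta^\varepsilon$-tableau for
$\Lambda_n$, has size at least $\tw(n)-n$.
\end{itemize}
\end{theorem}

We start from a hard set of sentences $\Delta_n$ that becomes easy after
a single case distinction on a sentence $C$. We then add this case
distinction to the root, in a form that only the stronger rule can
use.

\subsection{The Formulas}

Let $m=4n$. We use constants $0,\dots,n$ and predicates $B$, $P$, $W$ of
arities $1$, $3$, $m+2$. Put
\begin{align*}
N&=\bigl(B(b)\land W(l,x,a_1,\dots,a_m)\bigr)\lor
   \bigl(\neg B(b)\land\neg W(l,x,a_2,\dots,a_{m+1})\bigr),\\
C&=\forall l\,\forall x\,\exists b\,
   \forall a_1\exists a_2\cdots\exists a_m\forall a_{m+1}\;N .
\end{align*}
Let $\overline C$ be the sentence with the dual prefix and the matrix
$\neg N$. The set $\Delta_n$ consists of the universal closures of the
following formulas, where $\Leftrightarrow$ abbreviates two
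implications:
\begin{align*}
&\exists v\,P(w,0,v) \tag{A1}\\
&P(y,0,u)\land P(w,y,z)\land P(z,y,v)\Rightarrow P(w,u,v) \tag{A2}\\
&\neg P(w,x,w) \tag{A3}\\
&W(0,x,\vec r) \tag{A4}\\
&P(w,x,v)\Rightarrow\bigl(W(i{+}1,x,w,v,\vec a,\vec r)
   \Leftrightarrow W(i,v,\vec a,\vec r\,')\bigr) \tag{A5}\\
&\neg P(w,x,v)\Rightarrow\bigl(W(i{+}1,x,w,v,d,\vec a,\vec r)
   \Leftrightarrow\neg W(i,w,\vec a,\vec r\,')\bigr) \tag{A6}\\
&B(1),\qquad\neg B(0) \tag{A7}\\
&B(x)\lor\neg B(x),\qquad P(w,x,v)\lor\neg P(w,x,v),\qquad
   N\lor\neg N \tag{A8}\\
&\neg\bigl(P(0,0,v_1)\land P(0,v_1,v_2)\land\dots\land
   P(0,v_{n-1},v_n)\bigr) \tag{A9}
\end{align*}
There is one copy of (A5) and (A6) for each $0\le i<n$. In it, $\vec a$
consists of $3i$ variables. The lists $\vec r,\vec r\,'$ consist of
further distinct variables that fill the remaining places of $W$.

The atom $P(w,x,v)$ stands for $v=w+2^x$, and (A1), (A2), (A9) are
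Orevkov's example \cite{Or}. The atom $W(i,x,\vec a)$ says that the
second player wins the play $\vec a$ of a game $(i,x)$. In the game
$(i+1,x)$, the first player chooses $w$ and the second answers $v$. If
$v=w+2^x$, they go on with the game $(i,v)$. Otherwise they skip a move
and play $(i,w)$ with their roles exchanged. The sentence $C$ says that
every such game is determined.

Write $C=Q_1u_1\cdots Q_qu_q\,N(\vec u)$, where $q=m+4$. Let
$\Pi(\vec u,\vec u')$ be the prefix made of $q$ blocks, whose $j$-th block
is $\forall u_j\exists u_j'$ if $Q_j=\forall$, and
$\forall u_j'\exists u_j$ otherwise. It restricts to the prefix of $C$ on
$\vec u$, and to that of $\overline C$ on $\vec u'$. Define
\begin{align*}
K&=\Pi(\vec u,\vec u')\,\bigl(N(\vec u)\lor\neg N(\vec u')\bigr),\\
L&=\forall p\,\exists p'\;\Pi(\vec u,\vec u')\,\Pi(\vec v,\vec v')\,
   (D_1\lor D_2),\quad\text{where}\\
D_1&=\bigl(B(p')\land N(\vec u)\bigr)\lor
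     \bigl(\neg B(p')\land\neg N(\vec v')\bigr),\\
D_2&=\bigl(B(p)\land N(\vec v)\bigr)\lor
     \bigl(\neg B(p)\land\neg N(\vec u')\bigr).
\end{align*}
Our roots are
\[
\Theta_n=(\Delta_n\cup\{K\})^\circ,\qquad
\Lambda_n=\Delta_n\cup\{L\}.
\]
Each has $O(n)$ plain sentences, of $O(n)$ symbols each.

\subsection{Sequent Proofs Are Long}

\begin{lemma}\label{lem:long}
Every \GS{} proof of $\Delta_n,K\vdash$ or of $\Delta_n,L\vdash$ has at
least $\tw(n)-n$ existential inferences.
\end{lemma}
\begin{proof}
Interpret the language in $\mathbb N$. The constants $0,\dots,n$ denote
themselves. All other constants initially denote $0$, and any function
symbol denotes the zero function. Let $B(x)$ mean $x\ne0$, and let
$P(w,x,v)$ mean $v=w+2^x$. Define $W(i,x,\vec a)$ for $i\le n$ by the
recursion (A4)--(A6). This is well defined since, by induction, its
value depends only on $i$, $x$ and the first $3i$ entries of $\vec a$.
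Let $W(i,x,\vec a)$ be false for $i>n$.

Then (A2)--(A8) are true. The matrix of (A9) is true unless
$v_n=\tw(n)$.

Each existential variable of (A1), $K$ and $L$ directly follows a
universal one. We prescribe its value from the value of that universal
variable:
\begin{itemize}
\item in (A1), $v=w+1$;
\item in a block of $\Pi$, the two variables have the same value;
\item in $L$, $p'=1$ if $p=0$, and $p'=0$ otherwise.
\end{itemize}
These choices make the three matrices true. For $L$, the matrix reduces
to $N(\vec u)\lor\neg N(\vec u)$ if $p=0$, and to
$\neg N(\vec v)\lor N(\vec v)$ otherwise.

Suppose that a proof has fewer than $\tw(n)-n$ existential inferences.
Rename its fresh constants so that none is among $0,\dots,n$. We climb
the proof from its root, keeping three invariants:
\begin{itemize}
\item the quantifier-free formulas of the sequent are true;
\item its other formulas are partial instances of root sentences, whose
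instantiated existential variables have their prescribed values;
\item all ground terms have value at most $n+j$, where $j$ is the number
of existential inferences passed.
\end{itemize}
At an existential inference, give the fresh constant the prescribed
value. This does not affect the formulas already present. All values
stay below $\tw(n)$, so every full instance that we meet is true. At a
branching rule, choose a premise whose new formula is true. The other
rules clearly keep the invariants. We end at an axiom containing two
true opposite formulas, which is impossible.\qed
\end{proof}

\subsection{Short Refutations of the Two Cases}

Attach a Skolem symbol to each existential quantifier of (A1), $C$ and
$\overline C$. A \emph{Skolem tuple} of a sentence is a tuple of ground
terms for its prefix, in which each existential entry is its symbol
applied to the preceding universal entries. A \emph{Skolem instance} is
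the matrix at such a tuple. For a universal sentence, this is any full
instance. We write $\mathrm{suc}$ for the symbol of (A1).

\begin{lemma}\label{lem:short}
\begin{itemize}
\item[(i)] Some set of $O(n)$ Skolem instances of $\Delta_n\cup\{C\}$ has a
closed propositional tableau of size $O(n)$.
\item[(ii)] Two Skolem instances of $\overline C$ are propositionally
inconsistent with (A7).
\end{itemize}
\end{lemma}
\begin{proof}
For (ii), let $l^*,x^*$ be the Skolem constants for $l,x$. We seek
Skolem tuples $(l^*,x^*,1,\vec a,a')$ and $(l^*,x^*,0,a'',\vec a)$ with the
same $m$-tuple $\vec a$. The first prescribes the odd entries of $\vec a$
as functions of earlier entries, and the second prescribes the even
ones. So $\vec a$ can be built from left to right. Given (A7), the first
instance implies $\neg W(l^*,x^*,\vec a)$ and the second implies
$W(l^*,x^*,\vec a)$.

For (i), let $b_{i,t}$ be the Skolem term for $b$ in $C$ when $l=i$ and
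$x=t$, and write $T_i(t)$ for the atom $B(b_{i,t})$. An $m$-tuple $\vec a$
is \emph{positive for} $(i,t)$ if $(i,t,b_{i,t},\vec a,0)$ is a Skolem
tuple of $C$. It is \emph{negative for} $(i,t)$ if
$(i,t,b_{i,t},0,\vec a)$ is one. Being positive prescribes the even
entries as functions of earlier ones, and leaves the odd entries free.
Being negative does the opposite. One Skolem instance of $C$ implies
\begin{align*}
T_i(t)&\Rightarrow W(i,t,\vec a)&&\text{if $\vec a$ is positive for $(i,t)$},\\
W(i,t,\vec a)&\Rightarrow T_i(t)&&\text{if $\vec a$ is negative for $(i,t)$}.
\end{align*}
In particular, every $T_0(t)$ follows from one instance of $C$ and one
of (A4).

For $i<n$, let $f_i(x,w)$ be the second entry of the positive tuples for
$(i+1,x)$ that start with $w$. Let $g_i(x)$ be the first entry of the
negative tuples for $(i+1,x)$. We claim that, for ground terms, each of
the following is a consequence of at most four Skolem instances:
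\begin{align}
T_{i+1}(x)\land T_i(w)&\Rightarrow P(w,x,v)&&\text{if }v=f_i(x,w),
  \label{e1}\\
T_{i+1}(x)\land P(w,x,v)&\Rightarrow T_i(v)&&\text{if }v=f_i(x,w),
  \label{e2}\\
\neg T_{i+1}(x)&\Rightarrow T_i(w)&&\text{if }w=g_i(x),\label{e3}\\
P(w,x,v)\land T_i(v)&\Rightarrow T_{i+1}(x)&&\text{if }w=g_i(x).
  \label{e4}
\end{align}
For each of them we choose two $m$-tuples that share a segment $\vec a$
of length $3i$:
\begin{center}
\begin{tabular}{c@{\quad}l@{\quad}l@{\quad}l}
\hline
 & tuple for $(i+1,x)$ & tuple $(\vec a,\vec r\,')$ & axioms\\
\hline
\eqref{e1} & $(w,v,d,\vec a,\vec r)$ positive & positive for $(i,w)$ & (A6)\\
\eqref{e2} & $(w,v,\vec a,\vec r)$ positive & negative for $(i,v)$ & (A5)\\
\eqref{e3} & $(w,w,d,\vec a,\vec r)$ negative & negative for $(i,w)$ & (A3), (A6)\\
\eqref{e4} & $(w,v,\vec a,\vec r)$ negative & positive for $(i,v)$ & (A5)\\
\hline
\end{tabular}
\end{center}
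In each row, every entry of $\vec a$ is prescribed by exactly one of the
two conditions, by parity. So the tuples can be built from left to
right, with $0$ in the remaining free places. The two instances of $C$
and the listed axioms then give the claimed implication.

Next we derive $T_i(0)$ for each $i\le n$. We already have $T_0(0)$.
For $T_1(0)$, use \eqref{e4} with $w=g_0(0)$ and $v=\mathrm{suc}(w)$,
together with (A1) and $T_0(v)$. For $T_{i+2}(0)$, put
\[
y=g_{i+1}(0),\quad u=\mathrm{suc}(y),\quad w=g_i(u),\quad
z=f_i(y,w),\quad v=f_i(y,z),
\]
and assume $\neg T_{i+2}(0)$. We have $P(y,0,u)$ by (A1). Hence
$T_{i+1}(y)$ by \eqref{e3}, and $\neg T_{i+1}(u)$ by \eqref{e4}. By
\eqref{e3} again, $T_i(w)$ holds. Two uses of \eqref{e1} and \eqref{e2}
give $P(w,y,z)$ and $T_i(z)$, then $P(z,y,v)$ and $T_i(v)$. Now (A2)
gives $P(w,u,v)$, and \eqref{e4} gives $T_{i+1}(u)$, a contradiction.

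Finally, put $t_0=0$ and $t_{j+1}=f_{n-j-1}(t_j,0)$ for $j<n$. From
$T_{n-j}(t_j)$ and $T_{n-j-1}(0)$, we get $P(0,t_j,t_{j+1})$ by
\eqref{e1} and $T_{n-j-1}(t_{j+1})$ by \eqref{e2}.

We have listed $O(n)$ atoms with predicate $B$ or $P$. Each follows from
a bounded number of Skolem instances and earlier atoms, and all these
formulas have a bounded number of connectives. To add such an atom to
the branch, split an instance of (A8) and close the negative side in
$O(1)$ steps. At the end, (A9) at $t_1,\dots,t_n$ closes the branch in
$O(n)$ steps.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fresh}}

Part (ii) follows from Theorem~\ref{thm:sound} and
Lemma~\ref{lem:long}.

For (i), decompose the matrix of $K^\circ$ into its guards, $N(\vec u)$
and $\neg N(\vec u')$. Decompose that of (A1)$^\circ$ into its guard and
its atom. The component of every variable $s_j$ is the sentence
$\exists s\forall z\,\neg G(s,z)$, so its Skolem term is a constant. The
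component of an original existential variable is a partial instance of
$C$, of $\overline C$ or of (A1). By induction along the prefix, its
Skolem term has as arguments exactly the preceding universal variables
of that sentence, and has the same symbol in every expansion.

We can therefore reach $N(\vec t)\lor\neg N(\vec t\,')$, behind its
guards, for any Skolem tuples $\vec t$ of $C$ and $\vec t\,'$ of
$\overline C$, and for any values of the $z_j$. It suffices to expand
$K^\circ$ with new variables, in $O(n)$ steps, and to let $\sigma$ give
them the required values. The same holds for (A1)$^\circ$.

With $\dcomp$, all the $s_j$ receive the same constant $c$. Begin the
tableau by instantiating $H$ with a variable that $\sigma$ maps to $c$,
and split. There are $k+1=O(n)$ branches, each with an atom $G(c,e_h)$.
On such a branch, give every $z_j$ the value $e_h$. The guards of an
instance are then removed by $O(n)$ splits and closures.

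On this branch we now produce the instances of
Lemma~\ref{lem:short}(i). Each instance of $\Delta_n$ costs $O(n)$ steps.
For an instance $N(\vec t)$ of $C$, derive
$N(\vec t)\lor\neg N(\vec t\,')$ for the two tuples $\vec t\,'$ of
Lemma~\ref{lem:short}(ii). Then split on $N(\vec t)$ by (A8). The side
with $\neg N(\vec t)$ closes in $O(1)$ steps. So this instance also costs
$O(n)$ steps. Each branch closes in $O(n^2)$ steps, and the total is
$O(n^3)$.

With $\dform$, each of the $q+1$ quantifiers $\exists s_j$ in $\Theta_n$
has its own constant. Split $H$ on each of these constants. On each of
the $(k+1)^{q+1}=n^{O(n)}$ branches, proceed as before, giving each $z_j$
the value selected for its constant.\qed

\subsection{Proof of Theorem~\ref{thm:one}}

Part (ii) follows from Lemmas~\ref{lem:long} and~\ref{lem:acyclic} and
Corollary~\ref{cor:acyclic}.

For (i), instantiate $p$ in $L$ with a variable $X$. The formulas $D_1$
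and $D_2$ now share no bound variable, $p'$ occurs only in $D_1$, and $X$
occurs only in $D_2$. So $\dnew$ may replace $p'$ with a new constant
$c$. This is the exceptional step. Set $\sigma(X)=c$, and let $L_c$ be
the resulting instance of $L$, with $p=p'=c$. By Lemma~\ref{lem:lift},
it remains to build a \GS{} proof of $\Delta_n,L_c\vdash$ of size
$O(n^3)$, without weakening and with constants as terms.

Deriving the instances of Lemma~\ref{lem:short}(i) by quantifier steps
gives a closed ground tableau for $\Delta_n\cup\{C\}$. It is acyclic, by
the ranking of Lemma~\ref{lem:acyclic}. Corollary~\ref{cor:acyclic}
turns it into a proof $\pi$ of $\Delta_n,C\vdash$ of size $O(n^2)$, in
which $O(n)$ inferences produce a full instance of $C$.

We can replay $\pi$ with $C$ replaced by any sentence
$\Pi(\vec u,\vec u')\,R(\vec u,\vec u')$, in the presence of side formulas.
First rename the fresh constants of $\pi$ apart from these formulas.
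Then replace each inference on $u_j$ with the two inferences of the
$j$-th block. Use $0$ for $u'_j$ if it is universal, and an entirely new
constant otherwise. Where $\pi$ obtains $N(\vec t)$, the replay obtains
some $R(\vec t,\vec t\,')$. Suppose that we can then add $N(\vec t)$ to the
sequent in $\ell$ inferences, counting closed side branches, and
without new constants on the main branch. The replay is then a proof of
size $O(n^2+n\ell)$.

Split on $B(c)$ by (A8). On the branch with $B(c)$, we use this replay
twice.

First, suppose that the sequent contains $\neg N(\vec t)$ and the
instance $J(\vec t,\vec t\,')$ of $L_c$ at $\vec u=\vec t$,
$\vec u'=\vec t\,'$. Replay $\pi$ on the remaining prefix
$\Pi(\vec v,\vec v')$. In a full instance, three of the four conjunctions
contradict $B(c)$ or $\neg N(\vec t)$. The fourth yields the required
instance of $N(\vec v)$. So $\ell=O(1)$, and this sequent has a proof of
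size $O(n^2)$.

Second, replay $\pi$ on the prefix $\Pi(\vec u,\vec u')$ of $L_c$. Whenever
it reaches some $J(\vec t,\vec t\,')$, split on $N(\vec t)$ by (A8), and
close the negative side by the first replay. Here $\ell=O(n^2)$, so the
branch with $B(c)$ has a proof of size $O(n^3)$.

On the branch with $\neg B(c)$, the matrix reduces to
$\neg N(\vec v')\lor\neg N(\vec u')$. The same construction applies, with
$\overline C$, $\neg N$, the primed variables and
Lemma~\ref{lem:short}(ii) in place of $C$, $N$, the unprimed variables
and Lemma~\ref{lem:short}(i).\qed

\section{Related Work and Conclusion}

The closest result is that of Baaz and Ferm\"uller \cite{BF}, who prove
non-elementary speedups between particular $\delta$-rules. Their rule
$\delta^*$ both reuses symbols and discards arguments. Our two
separations take these features apart. Theorem~\ref{thm:one} shows that
discarding one argument, once and with no reuse, is enough for a
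non-elementary gain. Theorem~\ref{thm:fresh} shows that reuse then
brings a second non-elementary gain, which no treatment of the
arguments can imitate. We know of no earlier non-elementary separation
that holds against all fresh rules.

When all free variables are kept, reuse matters much less. Beckert,
H\"ahnle and Schmitt \cite{BHS} obtain an exponential gain of
$\delta^{++}$ over $\delta^+$. For the corresponding sequent calculi
$\mathsf{LK}^{++}$ and $\mathsf{LK}^{+}$ of Aguilera and Baaz \cite{AB},
the cut-free gap is elementary \cite{BL23}; see also
\cite[Theorem~8]{BG}. By Theorem~\ref{thm:fresh}, that simulation does
not extend to rules with relevant arguments.

Conditions (S1) and (S2) correspond to substitutability and very weak
regularity in \cite{AB}, and acyclicity to the side-variable condition.
In those terms, Theorem~\ref{thm:sound} says that the third condition is
not needed on padded roots. Lemma~\ref{lem:sort} is a form of the
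classical passage from Herbrand expansions to sequent proofs; compare
Miller \cite{Mi}.

Our formulas borrow two ideas. The arithmetic core, and the induction
that derives $T_{i+2}(0)$, are Orevkov's \cite{Or}. We recast his
formulas as games, which keeps the prefixes linear and leaves a single
case distinction. Interleaving the prefixes of a formula and its
negation, so that Skolem functions can be read as projections, goes
back to Baaz and Leitsch \cite{BL94} and is also used in \cite{AB}. The
padding, the selection argument and the sentence $L$ are the new
ingredients.

On the side of translations, Baaz, Hetzl and Weller \cite{BHW} give
exponential upper and lower bounds for removing structural Skolem
functions from cut-free proofs. The translation of \cite{BH} has since
been extended to $\delta^{++}$ \cite{RBCH}. Theorem~\ref{thm:one} rules
out an elementary cut-free translation for $\dnew$. This supports
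checking such tableaux directly, as Rosain and Cailler \cite{RC} do for
outer and inner Skolemization.

Our bounds concern tableaux run on the given root. They do not apply to
a prover that first rewrites its input, for instance by moving
quantifiers inwards. They also leave aside the cost of translating
$\delta^+$ itself on non-prenex inputs. Finally, the towers we obtain
have height $\Omega(\ell^{1/3})$ for $\dcomp$- or $\dnew$-tableaux of size
$\ell$, and we do not know whether this height can be made linear.

\end{document}
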